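# The Price of Coherency in Sparse Learning of Kernel Transfer Operators

Claude

*Autonomous unpublished manuscript*

***Abstract*—Coherency-based sparsification discards a sample whose kernel similarity to a stored sample exceeds a threshold $\gamma$. Existing guarantees for the resulting Koopman estimator leave an error of order $\sqrt{1-\gamma^2}$, however many samples are drawn. We show that the same estimator is typically far more accurate. For every kernel and sampling distribution, we bound its error through the spectrum of the data and the probability that two samples conflict. For Matérn-type kernels of smoothness $s$, and systems on a $d$-dimensional torus with noise in $r<d$ coordinates, the error floor has exact order $(1-\gamma)^{s(d+r)/(2d)}$. No dictionary of the same size has a better order. For $r=d$, the same holds up to a logarithmic factor, even with data from a single trajectory.**

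## I. Introduction

Kernel methods estimate the Koopman operator from two empirical covariance operators [2], and these grow with every observed transition. Hou, Bose and Vaidya [1] control this growth with the coherency criterion of [3], followed by a least-squares choice of weights. The selection rule is cheap, since it only compares kernel values with a threshold $\gamma$. Their analysis charges $\sqrt{1-\gamma^2}$ for this convenience. Related guarantees appear in [4], [5], while [6] studies a different online compression step.

Much stronger guarantees are available for other ways to select data. Independent sampling attains spectral rates after logarithmic oversampling [7], [8], and [9] applies it to Koopman operators. The logarithm is unnecessary in isotropic Sobolev spaces [10]. Other approaches use volume sampling [11], thinning [12], or compression of random quadrature rules [13]. These analyses do not cover coherency, where each stored point permanently excludes a region of the data space. Scattered-data estimates [14] do apply, but they only see the spacing of the dictionary.

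In this paper, we determine what coherency costs. We prove a spectral error bound for the estimator of [1], without modifying it and without logarithmic oversampling. We then give a matching lower bound for a family of stochastic systems. For noisy dynamics, the rate is better than any argument based on spacing can give, because it exploits the randomness of the retained points.

## II. RKHS Preliminaries

Let $\kappa$ be a continuous positive semi-definite kernel on a compact set $\mathbb X$, with $0<\kappa(x,x)\le1$. Denote its RKHS by $\mathcal H$ and its feature map by $\phi$. A transition $Z=(X,Y)$ has law $\mathbb P$. For $\varepsilon>0$, set

$$C_{XX}=\mathbb E[\phi(X)\otimes\phi(X)],\quad C_{XY}=\mathbb E[\phi(X)\otimes\phi(Y)],\quad \mathcal K_\varepsilon=(C_{XX}+\varepsilon I)^{-1}C_{XY},$$

where $C_{XY}f=\mathbb E[f(Y)\phi(X)]$.

To treat both covariance operators at once, let $\varphi(z)$ stand for either $\phi(x)\otimes\phi(x)$ or $\phi(x)\otimes\phi(y)$, where $z=(x,y)$. This map takes values in the unit ball of the separable space $\mathcal H\otimes\mathcal H$, whose norm is the Hilbert-Schmidt (HS) norm. Write $\mu=\mathbb E\varphi(Z)$ and $\Sigma=\mathbb E[\varphi(Z)\otimes\varphi(Z)]$. The *leverage* at level $\lambda>0$ is

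$$\ell_\lambda(z):=\langle\varphi(z),(\Sigma+\lambda I)^{-1}\varphi(z)\rangle=\sup_{f\ne0}\frac{\langle f,\varphi(z)\rangle^2}{\mathbb E\langle f,\varphi(Z)\rangle^2+\lambda\|f\|^2}.\tag{1}$$

Let $N(\lambda)$ be its mean and $L(\lambda)$ its essential supremum under $\mathbb P$. Both are nonincreasing, and $N(\lambda)\le L(\lambda)\le1/\lambda$.

For an orthogonal projection $\Pi$, write $\Pi^\perp=I-\Pi$. Let $\nu_\Pi(\lambda)$ count the eigenvalues of $\Pi^\perp\Sigma\Pi^\perp$ that exceed $\lambda$.

## III. Defining the Sparse Kernel Koopman Estimator

Let $Z_1,\dots,Z_m$ be i.i.d. with law $\mathbb P$, unless stated otherwise. With $\kappa_\otimes(z,z')=\kappa(x,x')\kappa(y,y')$, say that $z$ and $z'$ *conflict* if

$$|\kappa_\otimes(z,z')|>\gamma\sqrt{\kappa_\otimes(z,z)\,\kappa_\otimes(z',z')}.$$

Let $B(z)$ be the set of points that conflict with $z$. Put $q(z)=\mathbb P(B(z))$ and $q_\gamma=\sup_zq(z)$.

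The samples are read in order. Each joins the dictionary $\mathcal D$ unless it conflicts with a current member. Let $\Pi$ project onto the span of $\varphi(\mathcal D)$, and let $\widetilde\mu=m^{-1}\sum_i\varphi(Z_i)$. The least-squares weights of [1] give $\widehat\mu=\Pi\widetilde\mu$. Hence,

$$\|\widehat\mu-\widetilde\mu\|=\|\Pi^\perp\widetilde\mu\|,\qquad\|\widehat\mu-\mu\|^2\le\|\widetilde\mu-\mu\|^2+\|\Pi^\perp\mu\|^2.\tag{2}$$

The two choices of $\varphi$ define $\widehat C_{XX}$ and $\widehat C_{XY}$, and

$$\widehat{\mathcal K}_\varepsilon:=(\widehat C_{XX}+\varepsilon I)^{-1}\widehat C_{XY}.$$

Denote by $\widetilde{\mathcal K}_\varepsilon$ the estimator that uses all the data.

## IV. The Error of Coherency-Based Sparsification

Our first result requires no smoothness or geometric assumption.

**Theorem 1.** *There are absolute constants $c,C>0$ with the following property. Define*

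$$n:=\min\{m,1/q_\gamma\},\qquad\Lambda:=\int_0^1\exp\left(-\frac{cn}{L(\lambda)}\right)\mathrm d\lambda.$$

*Then,*

$$\mathbb E\|\Pi^\perp\mu\|^2+\mathbb E\|\Pi^\perp\widetilde\mu\|^2\le C\Lambda.\tag{3}$$

*Let $\overline\Lambda$ be the larger value of $\Lambda$ for the two choices of $\varphi$, and set $\psi=C\delta^{-1/2}(m^{-1/2}+\overline\Lambda^{1/2})$ for $\delta\in(0,1)$. With probability at least $1-\delta$, for all $\varepsilon\in[2\psi,1]$, the estimator $\widehat{\mathcal K}_\varepsilon$ exists and satisfies*

$$\|\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|\le3\psi\,\varepsilon^{-3/2}.\tag{4}$$

*The same holds with $\widetilde{\mathcal K}_\varepsilon$ in place of $\mathcal K_\varepsilon$ and with $m^{-1/2}$ deleted from $\psi$.*

The threshold thus enters only through the conflict probability. The bound $L\le1/\lambda$ always gives $\Lambda=\mathcal O(1/n)$. If $L(\lambda)=\mathcal O(\lambda^{-\tau})$, then $\Lambda=\mathcal O(n^{-1/\tau})$, with no logarithm. Unlike the proof in [1], ours does not assume that $\widehat C_{XX}$ is positive semi-definite. Section VII shows that this assumption can fail.

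Theorem 1 rests on a count of the directions that the dictionary misses.

**Theorem 2.** *Let $t$ be a measurable function with values in $\{1,\dots,m\}$ such that $t(z)q(z)\le\frac12$ and $\int_{B(z)}t\,\mathrm d\mathbb P\le1$ for all $z$. Put $\rho(\lambda)=\operatorname{ess\,sup}(\ell_\lambda/t)$. Then, for every $\lambda>0$,*

$$\mathbb E\,\nu_\Pi(\lambda)\le6N(\lambda)\exp\left(-\frac1{192\rho(\lambda)}\right).\tag{5}$$

If $q$ is small and has comparable values at conflicting points, one can take $t$ of order $\min\{m,1/q\}$. Then (5) is the bound one expects from independent sampling with intensity $t\,\mathbb P$, which favors rarely visited regions. Since $\|\Pi^\perp\mu\|^2\le\|\Pi^\perp\Sigma\Pi^\perp\|$, the right side of (5) also bounds the probability that $\|\Pi^\perp\mu\|^2>\lambda$.

We next identify the exact rate for a family of systems. Let $\mathbb X=\mathbb T^d$ be the torus. Let $\kappa$ be translation invariant, with $\kappa(x,x)=1$ and Fourier coefficients

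$$\widehat\kappa(\omega)\asymp(1+|\omega|)^{-2s},\qquad s>d/2+1.$$

Periodized Matérn kernels have this form. For $0\le r\le d$, consider

$$Y=T(X)+(W,0),\tag{6}$$

where $T$ is a smooth diffeomorphism and the noise $W$ takes values in $\mathbb T^r$. Assume that $(X,W)$ has a density bounded above and away from zero. Constants in $\lesssim$ and $\asymp$ may depend on $\kappa$, $T$ and these density bounds.

**Theorem 3.** *For $\gamma\in(0,1)$, define*

$$n_\gamma:=\min\{m,(1-\gamma)^{-(d+r)/2}\},\qquad e_\gamma:=\begin{cases}n_\gamma^{-s/d},&r<d,\\ \big(\log(2n_\gamma)/n_\gamma\big)^{s/d},&r=d.\end{cases}$$

*(a) We have $|\mathcal D|\lesssim n_\gamma$ and $\overline\Lambda^{1/2}\lesssim e_\gamma$. In particular, (4) holds with $\psi\lesssim\delta^{-1/2}(m^{-1/2}+e_\gamma)$.*

*(b) Suppose an operator $\mathcal K'$ on $\mathcal H$ annihilates every function that vanishes at $D\ge1$ given points. Then $\|\mathcal K'-\mathcal K_\varepsilon\|\gtrsim D^{-s/d}$ for all $\varepsilon\in(0,1]$.*

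*(c) Suppose the data are consecutive pairs of a Markov chain whose transition density is bounded above and away from zero. Let $\mathbb P$ be its stationary pair law. Then the bounds on $|\mathcal D|$ and $\|\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|$ in (a) hold with $r=d$, for any initial state.*

Part (b) covers every dictionary of $D$ transitions, with arbitrary weights. Fix $\varepsilon$, $\delta$ and $r<d$. For $\gamma$ near one and $m$ large, parts (a) and (b) give, with probability at least $1-\delta$,

$$\|\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon\|\asymp_{\varepsilon,\delta}(1-\gamma)^{s(d+r)/(2d)}\asymp_{\varepsilon,\delta}|\mathcal D|^{-s/d}.\tag{7}$$

Coherency is therefore order-optimal among all dictionaries. For the Matérn-5/2 kernel with $d=2$ and $r=1$, the exponent of $1-\gamma$ is $21/8$, compared with $1/2$ in [1].

For $r=0$, (7) is the familiar scattered-data rate [14]. For $r\ge1$, spacing cannot explain it. Put $h=\sqrt{1-\gamma}$, and take a product grid of spacing $h$ in the variables $(T(X),W)$. Its size and covering radius have the same order as those of the saturated dictionary. However, it contains only $\mathcal O(h^{-d})$ distinct values of $y$. By (b), its error is at least of order $h^s$, whereas (7) is $h^{s(d+r)/d}$.

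### A. Proof Sketch

A sample that conflicts with no earlier sample is always retained. Such samples form Matérn's second hard-core process [15]. We construct a measure-valued martingale that starts at $\mathbb P$ and ends supported on these samples. The matrix Laplace transform method [16], [17] then bounds the expected number of missed directions.

Integrating this count over $\lambda$ avoids the logarithm needed to rule out every missed direction. We gain another factor of $n^{-1/2}$ through control variates, an idea used for quadrature in [18]. The second half of the sample depends on the first through blocking. We handle this by adding an independent copy of the first half as extra blockers, which restores a symmetry and can only shrink the retained span.

## V. Proofs of Theorems 1 and 2

### A. A Martingale That Ends on the Dictionary

We use a formulation that also covers trajectories. A *scheme* consists of independent random elements $\xi_1,\dots,\xi_M$, a function $t$ with values in $\{1,\dots,M\}$, and a constant $A\ge1$. Each $\xi_i$ determines a point $Z_i$, a weight $w_i\ge0$ and a set $B_i$. With $q_i(z)=\Pr\{z\in B_i\}$, we require:

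- **(S1)** $\mathbb E[w_if(Z_i)]=\int f\pi_i\,\mathrm d\mathbb P$ for bounded $f$, where $\sum_i\pi_i=1$ and $\pi_i(z)=0$ for $i>t(z)$.
- **(S2)** $w_it(Z_i)\le A$ and $\int_{B_i}t\,\mathrm d\mathbb P\le A$.
- **(S3)** $\sum_{i\le t(z)}q_i(z)\le\frac12$ for all $z$.

Call an index $i$ *clear* if $w_i>0$ and $Z_i\notin B_1\cup\dots\cup B_{i-1}$.

For $0\le i\le t(z)$, define

$$S_i(z)=\prod_{j\le i}\frac{\mathbf 1\{z\notin B_j\}}{1-q_j(z)}.$$

By (S3), $\prod_{j\le t(z)}(1-q_j(z))\ge\frac12$, so $S_i\le2$. Put $\bar\pi_i=\sum_{j>i}\pi_j$, which vanishes for $i\ge t$. Products with a vanishing factor $w_i$, $\pi_i$ or $\bar\pi_i$ are read as zero. Define the random measures

$$Q_i=\sum_{j\le i}a_j+\bar\pi_iS_i\,\mathbb P,\qquad a_i=w_iS_{i-1}(Z_i)\,\delta_{Z_i},\qquad b_i=\frac{\bar\pi_iS_{i-1}}{1-q_i}\mathbf 1_{B_i}\,\mathbb P.$$

Then $Q_0=\mathbb P$, and $Q_M$ is supported on the points with clear indices.

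Let $\mathbb E_i$ denote expectation over $\xi_i$ alone. We have $\mathbb E_ia_i=\pi_iS_{i-1}\mathbb P$ and $S_i-S_{i-1}=S_{i-1}(q_i-\mathbf 1_{B_i})/(1-q_i)$. Therefore,

$$Q_i-Q_{i-1}=(a_i-\mathbb E_ia_i)-(b_i-\mathbb E_ib_i),\tag{8}$$

so $Q_i$ is a martingale. Moreover,

$$a_i\le2w_i\delta_{Z_i},\qquad b_i\le2\bar\pi_i\mathbf 1_{B_i}\mathbb P.\tag{9}$$

We write $Q(f)$ for $\int f\,\mathrm dQ$.

**Lemma 1.** *Given a scheme, let the range of $\Pi_*$ contain $\varphi(Z_i)$ for every clear $i$. With $\rho=\operatorname{ess\,sup}(\ell_\lambda/t)$,*

$$\mathbb E\,\nu_{\Pi_*}(\lambda)\le6N(\lambda)e^{-1/(192A\rho)}.$$

*Proof.* Put $\varphi_\lambda=(\Sigma+\lambda I)^{-1/2}\varphi$, $F=\varphi_\lambda\otimes\varphi_\lambda$ and $\Gamma=\mathbb P(F)$. Then $0\preceq\Gamma\preceq I$ and $\operatorname{tr}\Gamma=N(\lambda)$. Set

$$\Delta_i=(Q_{i-1}-Q_i)(F),\qquad\Delta=\sum_i\Delta_i=\Gamma-Q_M(F).$$

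Let $f\neq0$ lie in the spectral subspace of $\Pi_*^\perp\Sigma\Pi_*^\perp$ above $\lambda$, and let $u=(\Sigma+\lambda I)^{1/2}f$. Since $f$ is orthogonal to $\varphi(Z_i)$ for every clear $i$,

$$\langle u,\Delta u\rangle=\langle f,\Sigma f\rangle>\tfrac12\|u\|^2.$$

Thus, $\Delta$ has at least $\nu_{\Pi_*}(\lambda)$ eigenvalues above $\frac12$.

By (9) and (S2), the positive operators $a_i(F)$ and $b_i(F)$ have norm at most $2A\rho$. It follows from (8) that $\|\Delta_i\|\le4A\rho$ and

$$\mathbb E_i\Delta_i^2\preceq2\mathbb E_i\big[a_i(F)^2+b_i(F)^2\big]\preceq V_i:=8A\rho\int(\pi_i+\bar\pi_iq_i)F\,\mathrm d\mathbb P.$$

The $V_i$ are deterministic, and (S1) and (S3) give $\sum_iV_i\preceq12A\rho\,\Gamma$.

Assume first that the dimension is finite, and take $\theta=1/(48A\rho)$. Since $e^x\le1+x+x^2$ for $x\le1$, we have $\log\mathbb E_ie^{\theta\Delta_i}\preceq\theta^2V_i$. For a fixed symmetric matrix $H$ and a random symmetric matrix $G$, Lieb's theorem gives [16, Corollary 3.3]

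$$\mathbb E\operatorname{tr}e^{H+G}\le\operatorname{tr}\exp(H+\log\mathbb Ee^G).$$

Applying this conditionally for $i=M,\dots,1$ yields $\mathbb E\operatorname{tr}e^{\theta\Delta}\le\operatorname{tr}e^{\theta\Gamma/4}$.

Following [17], use the nonnegative function $\chi(x)=e^x-x-1$. Since $\mathbb E\Delta=0$,

$$\chi(\theta/2)\,\mathbb E\,\#\{\text{eigenvalues of }\Delta\text{ above }\tfrac12\}\le\operatorname{tr}(e^{\theta\Gamma/4}-I)\le N(\lambda)e^{\theta/4}.\tag{10}$$

In infinite dimensions, compress $\Delta_i$, $V_i$ and $\Gamma$ to increasing finite-dimensional subspaces with dense union. All the bounds survive compression. The compressions of the compact operator $\Delta$ converge in norm, so Fatou's lemma gives (10).

If $\theta\ge4$, then $\chi(\theta/2)\ge e^{\theta/2}/2$, and (10) proves the claim. If $\theta<4$, note that $\nu_{\Pi_*}(\lambda)$ is at most the number of eigenvalues of $\Sigma$ above $\lambda$. This number is at most $2N(\lambda)\le6N(\lambda)e^{-\theta/4}$. ∎

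*Proof of Theorem 2.* Take $\xi_i=Z_i$, $B_i=B(Z_i)$ and $w_i=\mathbf 1\{i\le t(Z_i)\}/t(Z_i)$. Conflict is symmetric, so $q_i=q$. This is a scheme with $A=1$, and its clear samples belong to $\mathcal D$. Lemma 1 applies. ∎

### B. Bounding the Residual

**Lemma 2.** *Let $k\ge1$ be an integer and $a\in(0,1]$. Suppose a random projection $\Pi_*$ satisfies $\mathbb E\nu_{\Pi_*}(\lambda)\le6L(\lambda)e^{-4ak/L(\lambda)}$ for all $\lambda>0$. Let $\mathbb G$ be either $\mathbb P$ or the empirical measure of $k$ i.i.d. draws from $\mathbb P$, with arbitrary dependence on $\Pi_*$. Then $g(z)=\|\Pi_*^\perp\varphi(z)\|^2$ satisfies*

$$\big(\mathbb E\,\mathbb G(g^2)\big)^{1/2}\le18kJ,\qquad J:=\int_0^1e^{-ak/L(\lambda)}\,\mathrm d\lambda.$$

*Proof.* Fix $\lambda_0\in(0,1]$ with $L(\lambda_0)\le k$, and put $\lambda_j=2^j\lambda_0$. Within the range of $\Pi_*^\perp$, let $P_j$ be the spectral projection of $\Pi_*^\perp\Sigma\Pi_*^\perp$ for $(\lambda_j,2\lambda_j]$, and let $P_{-1}$ be the one for $[0,\lambda_0]$. Only levels $\lambda_j<1$ contribute. Then $g=\sum_{j\ge-1}f_j$, where $f_j=\|P_j\varphi\|^2$.

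For $j\ge0$, we have $f_j=\langle\varphi_{\lambda_j},H_j\varphi_{\lambda_j}\rangle$ with

$$H_j=(\Sigma+\lambda_jI)^{1/2}P_j(\Sigma+\lambda_jI)^{1/2}.$$

This operator has norm at most $3\lambda_j$ and rank at most $\nu_{\Pi_*}(\lambda_j)$. Outside a fixed $\mathbb P$-null set, it follows that $f_j\le3\lambda_jk$. Likewise, $f_{-1}\le2\lambda_0k$.

For either choice of $\mathbb G$,

$$\mathbb E\|\mathbb G(\varphi_{\lambda_j}\otimes\varphi_{\lambda_j})\|_{\rm HS}^2\le L(\lambda_j)+L(\lambda_j)^2/k\le2k.$$

The Cauchy-Schwarz inequality now gives

$$\mathbb E\,\mathbb G(f_j^2)\le3\lambda_jk\cdot3\lambda_j\big(2k\,\mathbb E\nu_{\Pi_*}(\lambda_j)\big)^{1/2}\le\big(6\lambda_jk\,e^{-ak/L(\lambda_j)}\big)^2.$$

The integrand of $J$ is nonincreasing, so $\sum_j\lambda_je^{-ak/L(\lambda_j)}\le2J$. By Minkowski's inequality,

$$\big(\mathbb E\,\mathbb G(g^2)\big)^{1/2}\le2\lambda_0k+12kJ.$$

The integrand is at least $e^{-1}$ wherever $L>k$. Hence, the infimum of admissible $\lambda_0$ is at most $eJ$, which proves the claim. ∎

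### C. From the Residual to the Mean

**Lemma 3.** *Let independent $\xi_1,\dots,\xi_{2k}$ determine $(Z_i,w_i,B_i)$, with $\mathbb E[w_if(Z_i)]=\mathbb P(f\pi_i)$ and $q_i$ as above. Suppose that, for some $A\ge1$,*

$$\sum_{i\le k}\pi_i=\sum_{i>k}\pi_i=1,\qquad w_i\le\frac Ak,\qquad\mathbb P(B_i)\le\frac Ak,\qquad\sum_{i\le2k}q_i\le\frac14.$$

*If the range of $\Pi$ contains $\varphi(Z_i)$ for every clear $i$, then $\mathbb E\|\Pi^\perp\mu\|^2\le CAJ$. Here, $C$ is absolute and $J$ is defined with $a=1/(2304A)$.*

*Proof.* Let $\xi_1',\dots,\xi_k'$ be a copy of the first half, independent of everything else. Consider three schemes, each with constant $3A$:

1. The first half alone, with $t=k$.
2. The first half, its copy and the second half, in this order, with $t=3k$. The first $2k$ weights are set to zero.
3. The original sequence, with $t=2k$. The first $k$ weights are set to zero.

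Let $\Pi_1$ and $\Pi_2$ project onto the spans of the clear features of the first two schemes. Both ranges lie in the range of $\Pi$. By Lemma 1, Lemma 2 applies to $g_j=\|\Pi_j^\perp\varphi\|^2$ for $j=1,2$.

Let $Q_i$ be the martingale of the third scheme. Since $\Pi^\perp Q_{2k}(\varphi)=0$,

$$-\Pi^\perp\mu=\Pi^\perp(U+V),\qquad U=\mathbb P(S_k\varphi)-\mu,\quad V=(Q_{2k}-Q_k)(\varphi).$$

*The term $V$.* Condition on the first half, which fixes $\Pi_1$. For $i>k$, (9) and Cauchy-Schwarz give

$$\mathbb E_i\|\Pi_1^\perp a_i(\varphi)\|^2\le\frac{4A}k\mathbb P(\pi_ig_1),\qquad\mathbb E_i\|\Pi_1^\perp b_i(\varphi)\|^2\le\frac{4A}k\mathbb P(q_ig_1).$$

The increments (8) are orthogonal, so

$$\mathbb E\|\Pi^\perp V\|^2\le\mathbb E\|\Pi_1^\perp V\|^2\le\frac{10A}k\,\mathbb E\,\mathbb P(g_1)\le180AJ.$$

*The term $U$.* This is a centered function of the first half. Let $U'$ be the same function of the copy. By Jensen's inequality,

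$$\mathbb E\|\Pi^\perp U\|^2\le\mathbb E\|\Pi^\perp(U-U')\|^2\le\mathbb E\|\Pi_2^\perp(U-U')\|^2.$$

Swapping $\xi_i$ with $\xi_i'$ changes neither the joint law nor $\Pi_2$. For a uniform $\sigma\in\{\pm1\}^k$, let $U_\sigma$ use $\xi_i$ when $\sigma_i=1$ and $\xi_i'$ otherwise. We may thus replace $U-U'$ by $U_\sigma-U_{-\sigma}$.

Let $\sigma^i$ be $\sigma$ with entry $i$ flipped. For any Hilbert-space-valued $G$, the Poincaré inequality on the cube gives

$$\mathbb E\|G(\sigma)-G(-\sigma)\|^2\le4\operatorname{Var}G\le\sum_i\mathbb E\|G(\sigma)-G(\sigma^i)\|^2.$$

Therefore,

$$\mathbb E\|\Pi^\perp U\|^2\le\sum_{i\le k}\mathbb E\|\Pi_2^\perp(U_\sigma-U_{\sigma^i})\|^2.\tag{11}$$

This inequality holds for every bounded centered function $U$ of the first half.

Swap $i$ changes $S_k$ by at most $2$, and only on $B_i\cup B_i'$. By Cauchy-Schwarz, the right side of (11) is at most

$$\frac{8A}k\,\mathbb E\,\mathbb P(\zeta g_2),\qquad\zeta:=\sum_{i\le k}(\mathbf 1_{B_i}+\mathbf 1_{B_i'}).$$

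For each $z$, the variable $\zeta(z)$ is a sum of independent indicators with total mean at most $\frac12$. Thus, $\mathbb E\zeta(z)^2\le1$. Cauchy-Schwarz and Lemma 2 give $\mathbb E\|\Pi^\perp U\|^2\le144AJ$. ∎

### D. Proof of Theorem 1

Take $c=1/(16\cdot2304)$. Suppose first that $n<8$. For $\lambda\le\operatorname{tr}\Sigma$, we have $L(\lambda)\ge\operatorname{tr}\Sigma/(\|\Sigma\|+\lambda)\ge\frac12$. Hence, $\Lambda\ge e^{-16c}\operatorname{tr}\Sigma$. Each term on the left of (3) is at most $\operatorname{tr}\Sigma$, so (3) holds.

Now let $n\ge8$ and $k=\lfloor n/8\rfloor\ge n/16$. Lemma 3 applies with $\xi_i=Z_i$, $B_i=B(Z_i)$, $w_i=1/k$ and $A=1$. Since $J\le\Lambda$, it bounds the first term of (3).

For the second term, write $\widetilde\mu-\mu=U_0+V_0$, where $U_0=m^{-1}\sum_{i\le k}(\varphi(Z_i)-\mu)$. The remainder $V_0$ is independent of $\Pi_1$, so

$$\mathbb E\|\Pi^\perp V_0\|^2\le m^{-1}\mathbb E\,\mathbb P(g_1)\le18J.$$

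Apply (11) to $U_0$, and use Lemma 2 for the two empirical measures, to get

$$\mathbb E\|\Pi^\perp U_0\|^2\le\frac2{m^2}\sum_{i\le k}\mathbb E\big[g_2(Z_i)+g_2(Z_i')\big]\le72J.$$

This proves (3).

Next, $\mathbb E\|\widetilde\mu-\mu\|^2\le1/m$. By (2), (3) and Markov's inequality, both covariance errors are at most $\psi$ with probability at least $1-\delta$. On this event, $\widehat C_{XX}+\varepsilon I\succeq\frac\varepsilon2I$ for $\varepsilon\ge2\psi$. Also,

$$\widehat{\mathcal K}_\varepsilon-\mathcal K_\varepsilon=(\widehat C_{XX}+\varepsilon I)^{-1}\big[(\widehat C_{XY}-C_{XY})-(\widehat C_{XX}-C_{XX})\mathcal K_\varepsilon\big].$$

For $g=\mathcal K_\varepsilon f$,

$$\mathbb Eg(X)^2+\varepsilon\|g\|^2=\mathbb E[g(X)f(Y)]\le\mathbb Eg(X)^2+\tfrac14\|f\|^2.$$

Thus, $\|\mathcal K_\varepsilon\|\le1/(2\sqrt\varepsilon)$, and (4) follows. For $\widetilde{\mathcal K}_\varepsilon$, repeat this argument with the empirical distribution and the first relation in (2). ∎

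## VI. Proof of Theorem 3

### A. The Upper Bound

Put $h=\sqrt{1-\gamma}$. All Fourier coefficients of $\kappa$ are positive, and $\sum_\omega|\omega|^2\widehat\kappa(\omega)<\infty$. Consequently,

$$1-|\kappa_\otimes(z,z')|\asymp\operatorname{dist}(z,z')^2.$$

Conflicting points are therefore within distance $C_1h$ for a constant $C_1$, and members of $\mathcal D$ are separated by a constant multiple of $h$.

Write $T(X)=(u,v)$ and $Y=(u',v)$, with $u,u'\in\mathbb T^r$ and $v\in\mathbb T^{d-r}$. The coordinates $(u,u',v)$ identify the support of $\mathbb P$ with $\mathbb T^{d+r}$ in a bi-Lipschitz way. In these coordinates, $\mathbb P$ has a density bounded above and away from zero. Volume comparison gives $q_\gamma\lesssim h^{d+r}$ and $|\mathcal D|\lesssim h^{-(d+r)}$. Thus, $|\mathcal D|\lesssim n_\gamma\lesssim n$.

We next bound $L$ for $\varphi=\phi(x)\otimes\phi(y)$. Composition with $T$ is an isomorphism of $\mathcal H=H^s(\mathbb T^d)$. By (1), we lose only a constant by taking $T$ to be the identity and the density to be uniform. The kernel $\kappa_\otimes$ is then translation invariant on $\mathbb T^{d+r}$, with Fourier coefficients

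$$\sigma(\omega_1,\omega_2,\omega_3)=\sum_{\eta\in\mathbb Z^{d-r}}\widehat\kappa(\omega_1,\eta)\,\widehat\kappa(\omega_2,\omega_3-\eta).$$

Its leverage is the constant $\sum\sigma/(\sigma+\lambda)$.

By symmetry, consider $|\omega_2|\le|\omega_1|$. In each summand, one of the two frequency vectors has length at least $\frac12|(\omega_1,\omega_3)|$. Bounding that factor and summing the other over $\eta$ gives

$$\sigma\lesssim\big(1+|(\omega_1,\omega_3)|\big)^{-2s}(1+|\omega_2|)^{-(2s-d+r)}.$$

Let $\tau=d/(2s)<1$. For every $R>0$,

$$\sum_{\omega\in\mathbb Z^d}\min\{1,R(1+|\omega|)^{-2s}\}\lesssim\min\{R,R^\tau\}.$$

Summing first over $(\omega_1,\omega_3)\in\mathbb Z^d$, we obtain

$$L(\lambda)\lesssim\sum_{\omega_2\in\mathbb Z^r}\min\{R_{\omega_2},R_{\omega_2}^\tau\},\qquad R_{\omega_2}=\lambda^{-1}(1+|\omega_2|)^{-(2s-d+r)}.$$

Observe that $\tau(2s-d+r)=r+(1-\tau)(d-r)$. For $r<d$, this exceeds $r$, so $L(\lambda)\lesssim\lambda^{-\tau}$. For $r=d$, splitting the sum at $|\omega_2|=\lambda^{-1/(2s)}$ gives $L(\lambda)\lesssim\lambda^{-\tau}\log(2/\lambda)$ for $\lambda\le1$. The feature map $\phi(x)\otimes\phi(x)$ is covered by the calculation with $r=0$.

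Finally, $\int_0^\infty e^{-R\lambda^\tau}\mathrm d\lambda\lesssim R^{-1/\tau}$, which gives $\overline\Lambda\lesssim e_\gamma^2$ for $r<d$. For $r=d$, bound the integrand of $\Lambda$ by one on $(0,n_\gamma^{-1/\tau}]$, and use $\log(2/\lambda)\lesssim\log(2n_\gamma)$ elsewhere. This proves (a).

### B. The Lower Bound

Divide the torus into $K^d\ge2D$ equal cubes, with $K\asymp D^{1/d}$. At least half contain none of the $D$ points in their interiors. Place a rescaled copy of a fixed nonnegative smooth bump of height one inside each such cube, and let $f$ be the sum.

The density of $Y$ is bounded below, so $\mathbb Ef(Y)\gtrsim1$. Also, $\|f\|_{H^j}\lesssim K^j$ for each integer $j\ge0$, and interpolation gives $\|f\|\lesssim K^s$. The constant function $1$ belongs to $\mathcal H$, and

$$\mathbb Ef(Y)=\langle1,C_{XY}f\rangle\le\|1\|(1+\varepsilon)\|\mathcal K_\varepsilon f\|.$$

Since $\mathcal K'f=0$, part (b) follows.

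### C. Data from One Trajectory

Let the states be $x_0,\dots,x_m$. The stationary pair law has a density bounded above and away from zero, so the bounds on $L$ and $|\mathcal D|$ still hold. Doeblin's condition makes the correlations of the $\varphi(x_{i-1},x_i)-\mu$ decay geometrically, giving $\mathbb E\|\widetilde\mu-\mu\|^2\lesssim1/m$. By (2) and the argument for (4), it remains to show that $\mathbb E\|\Pi^\perp\mu\|^2\lesssim e_\gamma^2$. We may assume that $n_\gamma$ is large, and hence that $h$ is small.

Choose a small $c_2\le\frac12$, and then a small $c_1\le\frac16$. Put

$$k=\lfloor c_1n_\gamma\rfloor,\qquad K=c_2\min\{k,h^{-d}\}\ge c_2\sqrt k.$$

Call $x_0,x_3,\dots,x_{6k}$ the *skeleton*. Let $\mathcal G$ be the event that every ball of radius $C_1h$ contains at most $K$ skeleton states.

The number of later skeleton states within $2C_1h$ of a given one is stochastically dominated by a binomial variable with mean $\mathcal O(kh^d)$. This mean is at most $K/20$ by our choices. If $\mathcal G$ fails, one of these counts exceeds $K-1\ge K/2$. The Chernoff bound gives

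$$\Pr(\mathcal G^c)\le(2k+1)2^{-K/2}\lesssim e_\gamma^2.$$

Condition on a skeleton in $\mathcal G$. The pairs $\xi_i=(x_{3i-2},x_{3i-1})$, for $i\le2k$, are then independent. Their densities with respect to $\mathbb P$, denoted $p_i$, are uniformly bounded above and away from zero. Use $\xi_i$ as the point $Z_i$ of Lemma 3, and set

$$B_i=B(x_{3i-3},x_{3i-2})\cup B(\xi_i)\cup B(x_{3i-1},x_{3i}).$$

Then $\mathbb P(B_i)\lesssim h^{2d}\le1/k$. For $z=(x,y)$,

$$q_i(z)\lesssim h^{2d}+h^d\mathbf 1\{\operatorname{dist}(x,x_{3i-3})\le C_1h\}+h^d\mathbf 1\{\operatorname{dist}(y,x_{3i})\le C_1h\}.$$

Thus, $\sum_iq_i\lesssim kh^{2d}+Kh^d\le c_1+c_2$. For small $c_1$ and $c_2$, this gives $\sum_iq_i\le\frac14$.

Within each half, let $\pi_i(z)$ be the uniform distribution on those $i$ for which $\operatorname{dist}(x,x_{3i-3})>C_1h$. There are at least $k/2$ such indices. Hence, the weights $w_i=\pi_i(\xi_i)/p_i(\xi_i)$ satisfy $w_i\lesssim1/k$.

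If $w_i>0$, then $\xi_i$ does not conflict with the pair immediately before it. A clear $\xi_i$ therefore conflicts with no earlier pair, and belongs to $\mathcal D$. Lemma 3 and the bound on $L$ show that the conditional expectation of $\|\Pi^\perp\mu\|^2$ is $\mathcal O(e_\gamma^2)$. On $\mathcal G^c$, use $\|\Pi^\perp\mu\|\le1$. This proves (c). ∎

## VII. An Example with a Negative Weight

Some lower bound on $\varepsilon$ is necessary in Theorem 1. Let $Y=X$ take the values $-\frac12,0,1$ with probabilities $0.8,0.1,0.1$. Take $\kappa(x,x')=e^{-(x-x')^2/2}$ and $\gamma=\frac12$. The only distinct states that conflict are $-\frac12$ and $0$.

With probability $1/9$, the state $0$ appears before $-\frac12$, and the dictionary saturates at the states $\{0,1\}$. As $m\to\infty$, the least-squares weight of the state $1$ tends to

$$0.1+0.8\,\frac{e^{-9/4}-e^{-5/4}}{1-e^{-2}}\approx-0.068.$$

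Since $\phi(0)$ and $\phi(1)$ are linearly independent, $\widehat C_{XX}$ has a negative eigenvalue for all large $m$. The estimator $\widehat{\mathcal K}_\varepsilon=(\widehat C_{XX}+\varepsilon I)^{-1}\widehat C_{XX}$ then has a pole at a positive value of $\varepsilon$. Thus, the positivity assumption in footnote 2 of [1] cannot simply be dropped.

## VIII. Conclusions and Future Directions

The error of coherency-based sparsification is controlled by the spectrum of the data and the probability of a conflict. For Matérn-type kernels and systems of the form (6) with $r<d$, this simple rule attains the best possible order of accuracy for its dictionary size.

Three questions remain open. First, for $r=d$, our upper and lower bounds differ by a factor of $(\log n_\gamma)^{s/d}$. Second, the bounds match for fixed $\varepsilon$, and we do not claim that the dependence on $\varepsilon$ is sharp. Third, our trajectory result requires noise in every coordinate, and degenerate noise would need a different conditioning argument.

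## References

[1] B. Hou, S. Bose, and U. Vaidya, "Sparse learning of kernel transfer operators," in *Asilomar Conference on Signals, Systems, and Computers*, 2021.

[2] S. Klus, I. Schuster, and K. Muandet, "Eigendecompositions of transfer operators in reproducing kernel Hilbert spaces," *Journal of Nonlinear Science*, vol. 30, 2020.

[3] C. Richard, J. C. M. Bermudez, and P. Honeine, "Online prediction of time series data with kernels," *IEEE Transactions on Signal Processing*, vol. 57, 2009.

[4] P. Honeine, "Approximation errors of online sparsification criteria," *IEEE Transactions on Signal Processing*, vol. 63, 2015.

[5] B. Hou, S. Sanjari, N. Dahlin, S. Bose, and U. Vaidya, "Sparse learning of dynamical systems in RKHS: An operator-theoretic approach," in *ICML*, 2023.

[6] B. Hou, S. Sanjari, N. Dahlin, A. Koppel, and S. Bose, "Nonparametric sparse online learning of the Koopman operator," arXiv:2405.07432.

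[7] F. Bach, "On the equivalence between kernel quadrature rules and random feature expansions," *Journal of Machine Learning Research*, vol. 18, 2017.

[8] A. Chatalic, N. Schreuder, E. De Vito, and L. Rosasco, "Efficient numerical integration in reproducing kernel Hilbert spaces via leverage scores sampling," arXiv preprint, 2023.

[9] G. Meanti, A. Chatalic, V. Kostic, P. Novelli, M. Pontil, and L. Rosasco, "Estimating Koopman operators with sketching to provably learn large scale dynamical systems," in *NeurIPS*, 2023.

[10] D. Krieg and M. Sonnleitner, "Random points are optimal for the approximation of Sobolev functions," *IMA Journal of Numerical Analysis*, vol. 44, 2024.

[11] A. Belhadji, R. Bardenet, and P. Chainais, "Kernel interpolation with continuous volume sampling," in *ICML*, 2020.

[12] A. M. Carrell, A. Gong, A. Shetty, R. Dwivedi, and L. Mackey, "Low-rank thinning," in *ICML*, 2025.

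[13] S. Neumayer, M. Schäfer, and T. Ullrich, "Random nodes with positive weights: Richter-Tchakaloff rules and optimal positive quadrature," arXiv:2610.32699, 2026.

[14] H. Wendland, *Scattered Data Approximation*. Cambridge University Press, 2005.

[15] B. Matérn, *Spatial Variation*, 2nd ed. Springer, 1986.

[16] J. A. Tropp, "User-friendly tail bounds for sums of random matrices," *Foundations of Computational Mathematics*, vol. 12, 2012.

[17] S. Minsker, "On some extensions of Bernstein's inequality for self-adjoint operators," *Statistics & Probability Letters*, vol. 127, 2017.

[18] G. W. Wasilkowski, "Integration and approximation of multivariate functions: Average case complexity with isotropic Wiener measure," *Journal of Approximation Theory*, vol. 77, 1994.
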